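\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\epsilon}
\def\grad{\nabla}
\def\Xcal{\mathcal{X}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\ghat{\hat{g}}
\def\rhat{\hat{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On convergence with optimal path length of Stochastic Optimistic Mirror Descent with memory for saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how far the query points of a stochastic first-order method have to travel in order to reach a saddle point. It is shown in \cite{Ma} that, on strictly coherent problems, stochastic Optimistic Mirror Descent (OMD) settles near a solution with high probability. We give a variant of OMD whose entire sequence of query points has \emph{finite length} almost surely, despite persistent noise, and converges to a solution. Neither strictness, nor the local Minty condition, nor Lipschitz gradients are needed. In dimension $d$ and in any norm, the expected length is at most $(1+\kappa)d/2$ times the diameter of the domain, for any prescribed $\kappa>0$, and no method can improve the constant $d/2$. In the Euclidean norm the factor is $O(\sqrt{d\log 2d})$, against a lower bound of $\sqrt d/2$, and the $2$-variation is bounded independently of $d$. Behind these bounds is an identity: for stochastic variational inequalities with a Minty solution, the minimax expected $q$-variation equals the value of the nested convex body chasing game, for every domain, every norm and every $q\ge1$.

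The accumulated half-spaces that we use come from \cite{YeHe,Burachik}, and the chasing strategies from \cite{BKLLS,Sellke}. Our contribution is the lossless reduction, in both directions, between the chasing game and the problem with local, noisy gradients.
\end{abstract}

\section{Introduction}
We continue the study, carried out in \cite{Mert,Ma}, of the sense in which Mirror Descent (MD) and Optimistic Mirror Descent (OMD) converge on the saddle point (SP) problem
\begin{equation}\label{eq:SP}
\min_{x_1\in\Xcal_1}\max_{x_2\in\Xcal_2} f(x_1,x_2).
\end{equation}
Here $\Xcal:=\Xcal_1\times\Xcal_2$ is a compact convex set in a finite-dimensional normed space $\mathcal V$, and $f$ is continuously differentiable. We write $d\ge1$ for the dimension of $\Xcal$, $\Delta$ for its diameter, and $\Xcal^*$ for the set of saddle points. Volumes and centroids are taken in the affine hull of $\Xcal$. The problem is accessed through the field $g:=(\grad_{x_1}f,-\grad_{x_2}f)$, with values in the dual space $\mathcal V^*$. A point $x$ solves the Stampacchia Variational Inequality (SVI) if
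\begin{equation*}
\Gap(x):=\max_{u\in\Xcal}\langle g(x),x-u\rangle=0,
\end{equation*}
and a point $p$ solves the Minty Variational Inequality (MVI) if
\begin{equation*}
\langle g(x),x-p\rangle\ge0,\quad\forall x\in\Xcal.
\end{equation*}
Both notions make sense for every continuous field $g$ on a compact convex set.

As in \cite{Ma}, we fix a differentiable, $K$-strongly convex function $h$ on $\Xcal$ with $L_h$-Lipschitz gradient. Its Bregman divergence $D(z,x):=h(z)-h(x)-\langle\grad h(x),z-x\rangle$ satisfies
\begin{equation}\label{eq:D}
\tfrac K2\|z-x\|^2\le D(z,x)\le\tfrac{L_h}2\|z-x\|^2.
\end{equation}
The prox-mapping with trust radius $\rho\in(0,\infty]$ is
\begin{equation*}
P^\rho_x(y):=\argmin\big\{\langle y,x-z\rangle+D(z,x):\ z\in\Xcal,\ \|z-x\|\le\rho\big\},
\end{equation*}
and $P_x:=P_x^\infty$ is the usual prox-mapping.

\subsection{Variational Inequalities and Coherence}
The results of \cite{Ma} are stated under the following form of the coherence property of \cite{Mert}.

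\begin{definition}\label{def:coh}
(SP) is \textbf{coherent} when three conditions hold.
\begin{enumerate}
\item All solutions of (SVI) belong to $\Xcal^*$.
\item Some solution $p$ satisfies (MVI).
\item There is $\e_0>0$ such that $\langle g(x),x-x^*\rangle\ge0$ whenever $x^*\in\Xcal^*$ and $D(x^*,x)\le\e_0$.
\end{enumerate}
It is \textbf{strictly coherent} when, in addition, $\langle g(x),x-p\rangle>0$ for all $x\notin\Xcal^*$.
\end{definition}

Our main theorem uses only the existence of a solution $p$ of (MVI). Condition 1 serves to identify the limit as a saddle point.

\subsection{Path Length and Selection Rules}
For $q\in[1,\infty)$, the $q$-variation of a finite or infinite sequence $z=\{z_n\}_n$ is the seminorm
\begin{equation*}
V_q(z):=\sup_{m}\ \sup_{n_0<\dots<n_m}\Big(\sum_{i=1}^m\|z_{n_i}-z_{n_{i-1}}\|^q\Big)^{1/q}.
\end{equation*}
Thus $V_1$ is the length of the path, and $V_q\le V_1$. A sequence with $V_q(z)<\infty$ makes at most $(V_q(z)/\e)^q$ successive moves of size $\e$, over any time scales, and in particular it converges. This is a natural way to quantify convergence here, because no uniform rate is possible for the distance to the solution set: with Gaussian noise, the functions $\pm ax$ on $[-1,1]$ take arbitrarily long to tell apart as $a\to0$.

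We will compare our problem with a game that has no gradients and no noise. For $q=1$ it is the nested case \cite{Bansal,BKLLS} of convex body chasing \cite{FL}.

\begin{definition}\label{def:rule}
A \textbf{chain} is a sequence $\Xcal=C_1\supseteq\dots\supseteq C_n$ of nonempty compact convex sets. A \textbf{selection rule} $S$ assigns to each chain a point $S(C_1,\dots,C_n)\in C_n$. We set
\begin{equation*}
\Lambda_q(S):=\sup_{\text{chains}}V_q\big(S(C_1),S(C_1,C_2),\dots,S(C_1,\dots,C_n)\big),\qquad \Lambda_q(\Xcal):=\inf_S\Lambda_q(S).
\end{equation*}
We define $\Lambda_q^\times(\Xcal)$ in the same way, allowing only chains of products $A\times B$ with $A\subseteq\Xcal_1$, $B\subseteq\Xcal_2$.
\end{definition}

Some $x\in\Xcal$ is at distance at least $\Delta/2$ from $S(\Xcal)$, so the chain $(\Xcal,\{x\})$ shows that
\begin{equation}\label{eq:half}
\Delta\le2\Lambda_q(S)\quad\text{for every rule }S.
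\end{equation}

\subsection{Mirror Descent Algorithms}
We keep the usual gradient oracle. A call at $x\in\Xcal$ returns a random $v\in\mathcal V^*$ such that, conditionally on the history $\mathcal F$ before the call,
\begin{equation}\label{eq:oracle}
\Ebb[v\,|\,\mathcal F]=g(x),\qquad \Ebb[\|v\|_*^2\,|\,\mathcal F]\le G^2,
\end{equation}
where $G>0$ is given. A \emph{method} chooses its $N$-th query point $Z_N\in\Xcal$ as a measurable function of the earlier replies and of an independent random seed. We write $Z=\{Z_N\}_N$. Since $Z$ contains every query, all exploration counts towards $V_q(Z)$.\\

\noindent\textbf{Optimistic Mirror Descent (OMD)}: With replies $\ghat_n$ at $X_n$ and $\rhat_n$ at $Y_n$,
\begin{equation}\label{eq:OMD}
Y_n=P_{X_n}(-\gamma_n\ghat_n),\qquad X_{n+1}=P_{X_n}(-\gamma_n\rhat_n).
\end{equation}
Replacing $\ghat_n$ by $0$ gives MD.\\

\noindent\textbf{OMD with memory (M-OMD)}: The second step in \eqref{eq:OMD} pushes $X_n$ towards the half-space $\{z:\langle\rhat_n,z-Y_n\rangle\le0\}$, which contains $p$ when there is no noise. We keep the look-ahead step, and replace the second step by a selection from the intersection of these half-spaces, slightly relaxed.

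The parameters are a selection rule $S$, a step-size $\gamma>0$, a number $\delta\in(0,1)$ and an integer $J\ge2$. The state at iteration $n$ consists of an integer \emph{level} $j_n$ and a chain, whose last set we denote by $C_n$. Initially $j_1=J$ and the chain is $(\Xcal)$. Put
\begin{equation*}
\e_n=2^{-j_n},\qquad \rho_n=4\e_n\Delta,\qquad \lambda_n=\frac1{d\,j_n^3},\qquad b_n=\Big\lceil\frac{2n^2}{\delta\e_n^4}\Big\rceil.
\end{equation*}
Let $s_n$ be the point that $S$ assigns to the current chain, and let $c_n$ be the centroid of
\begin{equation*}
W_n:=(1-\e_n)C_n+\e_n\Xcal.
\end{equation*}
Iteration $n$ computes
\begin{equation}\label{eq:MOMD}
\begin{split}
X_n&=(1-\lambda_n)s_n+\lambda_nc_n,\qquad Y_n=P_{X_n}^{\rho_n}(-\gamma\ghat_n),\\
C_n'&=\{z\in C_n:\langle\rhat_n,z-Y_n\rangle\le2G\Delta\e_n^2\}.
\end{split}
\end{equation}
Here $\ghat_n$ and $\rhat_n$ are averages of $b_n$ replies at $X_n$ and at $Y_n$. Each average is rounded to the first rational vector, in a fixed enumeration, within dual distance $G\e_n^2$. The iterates then take countably many values, so no measurability assumption on $S$ is needed. The iteration ends in one of three ways.
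\begin{itemize}
\item \emph{Reset}, if $C_n'=\emptyset$: the chain becomes $(\Xcal)$, and $j_{n+1}=j_n$.
\item \emph{Refinement}, if $C'_n\ne\emptyset$ and $\dist(X_n,C_n')\le\rho_n/2$: the set $C_n'$ is appended to the chain, and $j_{n+1}=j_n+1$.
\item \emph{Cut}, otherwise: the set $C_n'$ is appended to the chain, and $j_{n+1}=j_n$.
\end{itemize}
Up to repetitions, which do not affect $V_q$, the query sequence is $Z=(X_1,Y_1,X_2,Y_2,\dots)$.

\section{Main Results}

For \textbf{strictly coherent problems}, \cite[Theorem 3]{Ma} shows that if $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2$ is small enough in terms of $\e$ and $\delta$, then OMD satisfies
\begin{equation}\label{eq:Ma}
\Pbb\big(\exists n_0,\ \exists x^*\in\Xcal^*:\ D(x^*,X_n)\le\e\ \ \forall n\ge n_0\big)\ge1-\delta.
\end{equation}
Almost sure convergence has been obtained under strict Minty-type conditions \cite{Mert,Zhou,Yoon}, for pseudo-monotone fields with growing batches \cite{Iusem}, for unconstrained problems all of whose solutions satisfy (MVI) \cite{Hsieh}, and under a weak Minty condition with a two-point oracle that is Lipschitz in mean \cite{Pethick}. With \emph{exact} gradients, one solution of (MVI) is enough for the projection methods of \cite{YeHe,Burachik} to converge, and for the ellipsoid method with an extra-gradient step to find approximate solutions in polynomial time \cite{Anag}. Fluctuations of stochastic quasi-Fej\'er sequences are bounded in \cite{Neri}, and path lengths of exact gradient flow and descent on convex functions in \cite{MP,Gupta}. We know of no earlier bound on the length of the query path under \eqref{eq:oracle} that holds over all strictly coherent problems, or even over all convex-concave ones.

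Our first result gives such a bound for all \textbf{problems with a Minty solution}. The bound depends neither on the noise level nor on the regularity of $g$.

\begin{theorem}[{Compare \cite[Theorem 3]{Ma}}]\label{thm:upper}
Let $g$ be a continuous field on $\Xcal$ for which (MVI) has a solution. Run M-OMD with an oracle satisfying \eqref{eq:oracle} and a rule $S$ such that $\Lambda_q(S)<\infty$ for some $q$.
\begin{enumerate}
\item[(a)] The number $R$ of resets satisfies $\Ebb[R]\le\delta$. Almost surely, for all $q\in[1,\infty)$,
\begin{equation}\label{eq:main}
V_q(Z)\le\beta\,(1+3R)\,\Lambda_q(S),
\end{equation}
where $\beta=\beta(d,J)\le44$ and $\lim_{J\to\infty}\beta(d,J)=1$. In particular, $\Ebb[V_q(Z)]\le\beta(1+3\delta)\Lambda_q(S)$.
\item[(b)] Almost surely, $X_n$ and $Y_n$ converge to a common point $x^*$ that solves (SVI). Under Condition 1, $x^*$ is a saddle point.
\item[(c)] Let $\bar X_N$ be the point $X_n$ of the last refinement completed within $N$ oracle calls. If $g$ is Lipschitz, then $\Gap(\bar X_N)=O\big(N^{-1/4}(\log N)^{4d}\big)$ almost surely.
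\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:D}, under Conditions 1 and 2 the event in \eqref{eq:Ma} has probability one for M-OMD, for every $\e>0$ and every choice of $\gamma$, $\delta$, $J$. This covers bilinear games, on which stochastic OMD can fail for all step-sizes \cite[Proposition 1]{Hsieh}. With exact gradients, the proof applies with $b_n=1$ and gives $R=0$.
\end{remark}

Next, we show that \textbf{no method does better}, even on problems that meet every hypothesis of \cite[Theorem 3]{Ma}.

\begin{theorem}\label{thm:lower}
Let $q\in[1,\infty)$.
\begin{enumerate}
\item[(a)] Consider the strictly coherent convex-concave problems on $\Xcal$ with Lipschitz $g$, and the oracles with additive Gaussian noise that satisfy \eqref{eq:oracle}. If a method has $\dist(Z_N,\Xcal^*)\to0$ in probability on each of these instances, then the supremum of $\Ebb[V_q(Z)]$ over them is at least $\Lambda_q^\times(\Xcal)$.
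\item[(b)] Consider all continuous fields on $\Xcal$ for which (MVI) has a solution, and all oracles that satisfy \eqref{eq:oracle}. Among the methods whose distance to the solutions of (SVI) tends to zero in probability on each of these instances,
\begin{equation*}
\inf_{\text{methods}}\ \sup_{\text{instances}}\ \Ebb[V_q(Z)]=\Lambda_q(\Xcal).
\end{equation*}
\end{enumerate}
\end{theorem}

The two theorems yield \textbf{explicit bounds}. The rule behind part (a) below is the Steiner point, used for chasing in \cite{BKLLS} and in general norms in \cite{Sellke}. The rule behind part (b) follows the combination of Gaussian-weighted centroids and Steiner points in \cite{BKLLS}. Part (c) is a Bregman form of the projection of a fixed point used in \cite{Burachik}.

\begin{theorem}\label{thm:explicit}
Fix $\kappa>0$, and take $J$ large and $\delta$ small in terms of $d$ and $\kappa$ only. The upper bounds below hold for M-OMD with a suitable rule, on all instances of Theorem \ref{thm:upper}. The lower bounds hold for every method in Theorem \ref{thm:lower}(a) when $\Xcal$ is a cube, however its coordinates are divided between the players.
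\begin{enumerate}
\item[(a)] In every norm, $\Ebb[V_1(Z)]\le(1+\kappa)\,d\Delta/2$. In the maximum norm, $\sup\Ebb[V_1(Z)]\ge d\Delta/2$.
\item[(b)] In the Euclidean norm, with one rule for all $q\in[1,2]$,
\begin{equation*}
\Ebb[V_q(Z)]\le20(1+\kappa)\,(d\log2d)^{\frac1q-\frac12}\Delta,\qquad\text{whereas}\qquad\sup\Ebb[V_q(Z)]\ge\tfrac12\,d^{\frac1q-\frac12}\Delta.
\end{equation*}
Hence $q=2$ is the smallest exponent for which a dimension-free bound is possible.
\item[(c)] In every norm, the rule $S=\argmin_{C_n}h$ gives $\Ebb[V_2(Z)]\le(1+\kappa)\sqrt{2(\max_\Xcal h-\min_\Xcal h)/K}$.
\end{enumerate}
For arbitrary $J\ge2$ and $\delta\in(0,1)$, the upper bounds hold with $44(1+3\delta)$ in place of $1+\kappa$.
\end{theorem}

Finally, we return to \textbf{unmodified OMD}. Part (a) below is the assertion of \cite{Mert} whose proof was questioned in \cite{Ma}. We claim no novelty for the statement, and include a proof under Definition \ref{def:coh}. Part (b) shows that the algorithm has to be changed if its path is to have finite length.

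\begin{proposition}\label{prop:plain}
Let $\sum_n\gamma_n=\infty$, and run MD or OMD with an oracle satisfying \eqref{eq:oracle}.
\begin{enumerate}
\item[(a)] If (SP) is strictly coherent and $\sum_n\gamma_n^2<\infty$, then $X_n$ converges to a saddle point almost surely.
\item[(b)] There is a strictly coherent instance with $d=1$ on which $V_1(\{X_n\}_n)=\infty$ almost surely, for every such step-size sequence.
\end{enumerate}
\end{proposition}

\begin{remark}
Removing the noise does not give OMD a uniform length bound. Take $f=\mu x_1x_2$ on $[-1,1]^2$, the Euclidean $h$, exact gradients, $\|X_1\|=1/2$, and a constant step-size with $a:=\gamma\mu\in(0,1)$. In complex notation $X_{n+1}=(1-a^2+ia)X_n$, so the length is at least $\frac a2\sum_{n\ge0}(1-a^2)^n=1/(2a)$. This is unbounded as $\mu\to0$.
\end{remark}

\begin{remark}
The exponent $1/4$ in Theorem \ref{thm:upper}(c) is the one obtained for residuals in \cite{Iusem,Alacaoglu}, but our constants and logarithmic factors depend on $d$. We do not claim a better sample complexity. We also count only oracle calls: centroids and Steiner points are integrals, and are more costly to compute than a prox-mapping.
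\end{remark}

\section{Conclusions and Future Work}
One Minty solution is enough for convergence along a path of finite length. For variational inequalities, the best possible expected length is a geometric constant of the domain, and it is the same for continuous non-monotone fields as for smooth convex minimization. We leave three questions open. The first is whether the factor $\sqrt{\log2d}$ in the Euclidean length bound is needed, which by Theorem \ref{thm:lower} is a question about the chasing game. The second is the exact value for two-player problems on a general product domain, which we have located between $\Lambda_q^\times(\Xcal)$ and $\Lambda_q(\Xcal)$. The third is whether a near-optimal length is compatible with a dimension-free $N^{-1/4}$ rate.

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}
We first recall Gr\"unbaum's inequality, in its form for log-concave densities. It applies in particular to the uniform distribution on a convex body.

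\begin{lemma}[\cite{Grunbaum,LV}]\label{lem:grunbaum}
A closed half-space that contains the mean of a log-concave probability density on $\mathbb R^d$ has probability at least $1/e$.
\end{lemma}

Next, we show that a refinement can only occur at an approximate solution. Let
\begin{equation*}
\omega(t):=\max_{\|x-y\|\le t}\|g(x)-g(y)\|_*,\qquad \zeta_n:=\|\ghat_n-g(X_n)\|_*+\|\rhat_n-g(Y_n)\|_*.
\end{equation*}

\begin{lemma}\label{lem:gap}
Almost surely, if iteration $n$ is a refinement, then
\begin{equation*}
\Gap(X_n)\le3\Delta\,\omega(\rho_n)+4\Delta\zeta_n+\big(3G+4L_h\Delta/\gamma\big)\Delta\e_n.
\end{equation*}
\end{lemma}
\begin{proof}
Choose $z\in C_n'$ with $\|z-X_n\|\le\rho_n/2=2\e_n\Delta$. Given $u\in\Xcal$, put $w:=z+2\e_n(u-z)$. Since $\e_n\le1/4$, we have $w\in\Xcal$, and $\|w-X_n\|\le\rho_n$. So $w$ is feasible in the problem that defines $Y_n$, and \eqref{eq:D} gives
\begin{equation*}
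\langle\ghat_n,Y_n-w\rangle\le D(w,X_n)/\gamma\le8L_h\Delta^2\e_n^2/\gamma.
\end{equation*}
Since $z\in C_n'$ and $\|z-Y_n\|\le6\e_n\Delta$,
\begin{equation*}
\langle\ghat_n,z-Y_n\rangle\le2G\Delta\e_n^2+6\e_n\Delta\|\ghat_n-\rhat_n\|_*\le2G\Delta\e_n^2+6\e_n\Delta\big(\omega(\rho_n)+\zeta_n\big).
\end{equation*}
We add these inequalities, use $z-w=2\e_n(z-u)$, and divide by $2\e_n$:
\begin{equation*}
\langle\ghat_n,z-u\rangle\le G\Delta\e_n+3\Delta\big(\omega(\rho_n)+\zeta_n\big)+4L_h\Delta^2\e_n/\gamma.
\end{equation*}
By \eqref{eq:oracle} and Jensen's inequality, $\|g(X_n)\|_*\le G$. Therefore
\begin{equation*}
\langle g(X_n),X_n-u\rangle\le2G\Delta\e_n+\Delta\zeta_n+\langle\ghat_n,z-u\rangle,
\end{equation*}
and the claim follows by maximizing over $u$.
\end{proof}

We now prove the theorem.

\begin{proof}
The resets divide the iterations into \emph{runs}, each reset being the last iteration of its run. There are four steps:
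\begin{enumerate}
\item[\textbf{(i)}] Bound the number of resets and the errors $\zeta_n$.
\item[\textbf{(ii)}] Bound the number of iterations at each level, and the motion of the centroids.
\item[\textbf{(iii)}] Prove \eqref{eq:main}.
\item[\textbf{(iv)}] Prove (b) and (c).
\end{enumerate}

We begin with \textbf{(i)}. Let $p$ solve (MVI), and call iteration $n$ \emph{bad} if $\langle\rhat_n,p-Y_n\rangle>2G\Delta\e_n^2$. We have $\langle g(Y_n),p-Y_n\rangle\le0$, and rounding changes $\langle\rhat_n,p-Y_n\rangle$ by at most $G\Delta\e_n^2$. So in a bad iteration, the average of $\langle v-g(Y_n),p-Y_n\rangle$ over the $b_n$ replies $v$ at $Y_n$ exceeds $G\Delta\e_n^2$. Conditionally on the history before this batch, these terms are martingale differences with variance at most $G^2\Delta^2$. By Chebyshev's inequality, the conditional probability that iteration $n$ is bad is at most
\begin{equation*}
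\frac1{b_n\e_n^4}\le\frac\delta{2n^2}.
\end{equation*}
The point $p$ stays in $C_n'$ until the first bad iteration of the run, so each run that ends in a reset contains a bad iteration. Hence $\Ebb[R]\le\sum_n\delta/(2n^2)\le\delta$.

Let $\zeta_n'$ be defined like $\zeta_n$, but with the averages before rounding, so that $\zeta_n\le\zeta_n'+2G\e_n^2$. Martingale differences are orthogonal for a Euclidean norm, and all norms on $\mathcal V^*$ are equivalent. Thus the second moment of $\zeta'_n$, conditionally on the history before iteration $n$, is at most $AG^2/b_n$, where $A$ depends only on the norm. It follows that $\Ebb[(\zeta_n'/\e_n^2)^2]\le AG^2/n^2$, which is summable. Therefore, almost surely,
\begin{equation}\label{eq:good}
R<\infty\qquad\text{and}\qquad\sup_n\zeta_n/\e_n^2<\infty.
\end{equation}
From now on we fix an outcome for which \eqref{eq:good} and Lemma \ref{lem:gap} hold.

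Next we show \textbf{(ii)}, by the volume argument of the center of gravity method. By convexity, $C_n\subseteq W_n\subseteq\Xcal$, and so $s_n$, $c_n$ and $X_n$ all lie in $W_n$. As $W_n$ contains a translate of $\e_n\Xcal$,
\begin{equation}\label{eq:ell}
\ell_n:=\log\frac{\vol\Xcal}{\vol W_n}\in[0,d\,j_n].
\end{equation}
Suppose that $n$ and $n+1$ belong to the same run. Then $C_{n+1}\subseteq C_n$ and $\e_{n+1}\le\e_n$, whence
\begin{equation*}
W_{n+1}=(1-\e_n)C_{n+1}+(\e_n-\e_{n+1})C_{n+1}+\e_{n+1}\Xcal\subseteq W_n.
\end{equation*}
With $t:=\vol W_{n+1}/\vol W_n$, we can write $c_n=tc_{n+1}+(1-t)c'$ for some $c'\in\Xcal$. Since $1-t\le\log(1/t)$,
\begin{equation}\label{eq:centroid}
\|c_{n+1}-c_n\|\le\Delta(\ell_{n+1}-\ell_n).
\end{equation}

Now let iteration $n$ be a cut. Every point of $W_{n+1}$ is within $\e_n\Delta=\rho_n/4$ of $C_{n+1}$, while $\dist(X_n,C_{n+1})>\rho_n/2$. Consequently,
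\begin{equation}\label{eq:move}
\|X_{n+1}-X_n\|\ge\dist(X_n,W_{n+1})>\rho_n/4.
\end{equation}
In particular, some closed half-space contains $X_n$ and misses $W_{n+1}$. The body $(1-\lambda_n)s_n+\lambda_nW_n$ lies in $W_n$, has volume $\lambda_n^d\vol W_n$, and has centroid $X_n$. Applying Lemma \ref{lem:grunbaum} to this body, we get $\vol W_{n+1}\le(1-\lambda_n^d/e)\vol W_n$, and so
\begin{equation*}
\ell_{n+1}-\ell_n\ge\lambda_n^d/e.
\end{equation*}
Since $\ell_n$ is non-decreasing along a run, \eqref{eq:ell} shows that a run has at most $e\,dj(dj^3)^d$ cuts at level $j$. There are $R+1$ runs, $R$ resets, and at most one refinement at level $j$. Therefore
\begin{equation}\label{eq:count}
\#\{n:j_n=j\}\le(1+R)M_j,\qquad M_j:=4dj(dj^3)^d.
\end{equation}
It follows that every level $j\ge J$ is reached, and ends with a refinement.

We turn to \textbf{(iii)}. Fix $q$ with $\Lambda:=\Lambda_q(S)<\infty$. For $k<m$ in the same run,
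\begin{equation*}
X_m-X_k=(1-\lambda_m)(s_m-s_k)+\lambda_m(c_m-c_k)+(\lambda_k-\lambda_m)(s_k-c_k).
\end{equation*}
Since $\lambda_n$ is non-increasing, \eqref{eq:centroid} gives
\begin{equation*}
\|X_m-X_k\|\le\|s_m-s_k\|+\Delta\sum_{n=k}^{m-1}\lambda_{n+1}(\ell_{n+1}-\ell_n)+\Delta(\lambda_k-\lambda_m).
\end{equation*}
By \eqref{eq:ell}, the increments $\ell_{n+1}-\ell_n$ within one run that have $j_{n+1}=j$ add up to at most $dj$. By Minkowski's inequality, the $q$-variation of $X=\{X_n\}_n$ over one run is thus at most
\begin{equation*}
\Lambda+\Delta\sum_{j\ge J}\frac{dj}{dj^3}+\frac{\Delta}{dJ^3}\le\Lambda+\frac{3\Delta}J.
\end{equation*}
The sequence $X-X_1$ is a sum of $R+1$ sequences that each vary during one run only, and of $R$ sequences that each make one jump of size at most $\Delta$. As $V_q$ is a seminorm, \eqref{eq:half} yields
\begin{equation}\label{eq:VX}
V_q(X)\le(1+R)\Big(\Lambda+\frac{3\Delta}J\Big)+R\Delta\le(1+3R)\Big(1+\frac6J\Big)\Lambda.
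\end{equation}
Next, $Z$ is the sum of $(X_1,X_1,X_2,X_2,\dots)$ and $(0,Y_1-X_1,0,Y_2-X_2,\dots)$, and $\|Y_n-X_n\|\le\rho_n$. Hence
\begin{equation}\label{eq:VZ}
V_q(Z)\le V_q(X)+2\|\rho\|_q,\qquad\|\rho\|_q:=\Big(\sum_n\rho_n^q\Big)^{1/q}.
\end{equation}
We bound $\|\rho\|_q$ in two ways. First, by \eqref{eq:count} and \eqref{eq:half},
\begin{equation*}
\|\rho\|_q\le\sum_n\rho_n\le8(1+R)\Lambda\sum_{j\ge J}2^{-j}M_j.
\end{equation*}
Second, we treat the three kinds of iteration separately. The cuts contribute at most $4V_q(X)$ by \eqref{eq:move}, the refinements at most $\sum_{j\ge2}4\Delta2^{-j}=2\Delta$, and the resets at most $R\Delta$. With \eqref{eq:VX}, \eqref{eq:VZ} and $J\ge2$, this gives
\begin{equation*}
V_q(Z)\le9V_q(X)+(4+2R)\Delta\le36(1+3R)\Lambda+(8+4R)\Lambda\le44(1+3R)\Lambda.
\end{equation*}
Therefore \eqref{eq:main} holds with
\begin{equation*}
\beta(d,J):=\min\Big\{44,\ 1+\frac6J+16\sum_{j\ge J}2^{-j}M_j\Big\}.
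\end{equation*}
Since $M_j$ is a polynomial in $j$, we have $\beta(d,J)\to1$ as $J\to\infty$. This proves (a).

Finally we show \textbf{(iv)}. By (a), $V_q(Z)<\infty$ for some $q$, so $Z$ is a Cauchy sequence. Let $x^*$ be its limit, and let $n(j)$ be the refinement at level $j$. By Lemma \ref{lem:gap} and \eqref{eq:good},
\begin{equation}\label{eq:gapj}
\Gap(X_{n(j)})\le3\Delta\,\omega(4\Delta2^{-j})+O(2^{-j}).
\end{equation}
The right-hand side tends to zero because $g$ is uniformly continuous. As $\Gap$ is continuous and non-negative, $\Gap(x^*)=0$. This proves (b).

Let $N_j$ be the number of oracle calls made up to the end of iteration $n(j)$. By \eqref{eq:count}, $n(j)=O(j^{3d+2})$. Since $b_n$ is non-decreasing,
\begin{equation*}
16^j\le N_j\le2n(j)\,b_{n(j)}=O(j^{9d+6}16^j).
\end{equation*}
If $N_j\le N<N_{j+1}$, then $\bar X_N=X_{n(j)}$ and $j\le\log N$, so $2^{-j}=O\big(N^{-1/4}(\log N)^{(9d+6)/4}\big)$. For Lipschitz $g$, the bound \eqref{eq:gapj} is $O(2^{-j})$. As $(9d+6)/4\le4d$, this proves (c).
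\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(a) We turn the method into a selection rule for chains of product sets. Fix linear coordinates on each player's space, with Euclidean norm $\|\cdot\|_2$ and distance $\dist_2$. Let the oracle return $g(x)+\xi$, where the vectors $\xi$ are independent with law $\mathcal N(0,\tau^2I)$ and $\tau>0$ is chosen so that $\Ebb\|\xi\|_*^2=G^2/4$. Then \eqref{eq:oracle} holds whenever $\max_\Xcal\|g\|_*\le G/2$. Write $\bar Z_N(g):=\Ebb_g[Z_N]$ for the mean of the $N$-th query when the field is $g$.

By the chain rule, the Kullback--Leibler divergence between the laws of the seed and the first $N$ replies under two fields $g$ and $g'$ is at most $N\max_\Xcal\|g-g'\|_2^2/(2\tau^2)$. By Pinsker's inequality and the boundedness of $\Xcal$,
\begin{equation}\label{eq:cont}
\text{for each fixed $N$, the map $g\mapsto\bar Z_N(g)$ is continuous in the uniform norm.}
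\end{equation}

Given a chain of sets $C_k=A_k\times B_k$ and weights $a_k>0$, define
\begin{align*}
f_k(x)&:=\sum_{i\le k}a_i\big(\dist_2(x_1,A_i)^2-\dist_2(x_2,B_i)^2\big),\\
F_k(x)&:=\sum_{i\le k}a_i\big(\dist_2(x_1,A_i)^2+\dist_2(x_2,B_i)^2\big).
\end{align*}
The function $f_k$ is convex-concave, and its field $g_k=\grad F_k$ is Lipschitz. The convex function $F_k\ge0$ vanishes exactly on $C_k$. So $C_k$ is both the set of saddle points and the set of solutions of (SVI). Moreover, $\langle g_k(x),x-p\rangle\ge F_k(x)$ for all $p\in C_k$ and $x\in\Xcal$. Hence $f_k$ is strictly coherent.

Fix $\kappa>0$, and put $g_0=0$ and $N_0=0$. When $C_k$ is revealed, we make two choices.
\begin{enumerate}
\item Using \eqref{eq:cont}, choose $a_k>0$ so small that $\max_\Xcal\|g_k-g_{k-1}\|_*\le2^{-k-1}G$ and
\begin{equation*}
\|\bar Z_{N_i}(g_k)-\bar Z_{N_i}(g_{k-1})\|\le\kappa2^{-k},\qquad1\le i<k.
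\end{equation*}
\item Choose $N_k>N_{k-1}$ and $s_k\in C_k$ with $\|s_k-\bar Z_{N_k}(g_k)\|\le\kappa2^{-k}$. This is possible because $\dist(\bar Z_N(g_k),C_k)\le\Ebb_{g_k}[\dist(Z_N,C_k)]\to0$, by convexity and bounded convergence.
\end{enumerate}
The point $s_k$ depends on $C_1,\dots,C_k$ only, so we have defined a selection rule. For $k\le m$,
\begin{equation*}
\|s_k-\bar Z_{N_k}(g_m)\|\le\kappa2^{-k}+\sum_{i=k+1}^m\kappa2^{-i}\le2\kappa2^{-k}.
\end{equation*}
The sequence of these differences has length at most $4\kappa$. Since $V_q$ is a seminorm, Jensen's inequality gives
\begin{equation*}
V_q(s_1,\dots,s_m)\le V_q\big(\bar Z_{N_1}(g_m),\dots,\bar Z_{N_m}(g_m)\big)+4\kappa\le\Ebb_{g_m}[V_q(Z)]+4\kappa.
\end{equation*}
Taking the supremum over chains and letting $\kappa\to0$ proves (a).

(b) Apply (a) with $\Xcal$ as the first player's set and a single point as the second player's. Every chain is then a chain of products, so the infimum is at least $\Lambda_q(\Xcal)$. For the reverse inequality, note that $\Lambda_q(\Xcal)<\infty$ by Lemma \ref{lem:steiner} below. We apply Theorem \ref{thm:upper}(a) and (b) to rules with $\Lambda_q(S)\to\Lambda_q(\Xcal)$, and let $J\to\infty$ and $\delta\to0$.
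\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
We identify the affine hull of $\Xcal$ with $\mathbb R^d$. The first lemma is from \cite{BKLLS,Sellke}, and we give its short proof.

\begin{lemma}\label{lem:steiner}
For every norm on $\mathbb R^d$, one can assign to each nonempty compact convex set $C$ a point $\mathrm{st}(C)\in C$ so that, whenever $C_1\supseteq C_2\supseteq\cdots$,
\begin{equation*}
\sum_n\|\mathrm{st}(C_{n+1})-\mathrm{st}(C_n)\|\le\frac d2\diam(C_1).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\theta$ be a random dual vector with density proportional to $e^{-\|\theta\|_*}$. Its law is symmetric, and $\|\theta\|_*$ has a Gamma distribution with mean $d$. The support function $\sigma_C(\theta):=\max_{z\in C}\langle\theta,z\rangle$ is Lipschitz, and its gradient belongs to $C$ wherever it exists. Put $\mathrm{st}(C):=\Ebb[\grad\sigma_C(\theta)]\in C$. Integration by parts gives $\mathrm{st}(C)=\Ebb[\sigma_C(\theta)u(\theta)]$, where $u$ is the gradient of $\|\cdot\|_*$, so that $\|u\|=1$ almost everywhere. As $\sigma_{C_n}\ge\sigma_{C_{n+1}}$,
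\begin{equation*}
\|\mathrm{st}(C_{n+1})-\mathrm{st}(C_n)\|\le\Ebb[\sigma_{C_n}(\theta)]-\Ebb[\sigma_{C_{n+1}}(\theta)].
\end{equation*}
Finally, $0\le\sigma_C(\theta)+\sigma_C(-\theta)\le\diam(C)\|\theta\|_*$, so $0\le\Ebb[\sigma_C(\theta)]\le\frac d2\diam(C)$. The claim follows by telescoping.
\end{proof}

In the second lemma, the order of the length bound and the ingredients of the rule are due to \cite{BKLLS}. We need the $2$-variation of the same rule as well.

\begin{lemma}\label{lem:euclid}
In the Euclidean norm, there is a rule $S$ with $\Lambda_1(S)\le20\Delta\sqrt{d\log2d}$ and $\Lambda_2(S)\le9\Delta$.
\end{lemma}
\begin{proof}
We may assume that $\Delta=1$ and $0\in\Xcal$. Let $a:=d\log2d$ and $\eta:=(2d)^{-3}$, and let $\mu$ be the measure with density $e^{-a\|x\|^2/2}$. Write $B(x,r)$ for closed balls, $C^\eta:=C+B(0,\eta)$, and $m(C)$ for the mean of $\mu$ conditioned on $C^\eta$. Since $m(C)\in C^\eta$, the ball $B(m(C),\eta)$ meets $C$.

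The rule maintains a center $m$, initially $m(\Xcal)$. When $C_n$ is revealed, it replaces $m$ by $m(C_n)$ if $C_n\cap B(m,\eta)=\emptyset$, and otherwise keeps $m$. It then returns $s_n:=\mathrm{st}(C_n\cap B(m,\eta))$. Let $m_n$ be the center used for $s_n$.

For every nonempty $C\subseteq\Xcal$, the set $C^\eta$ contains a ball of radius $\eta$ and lies in $B(0,2)$. Hence
\begin{equation}\label{eq:range}
\log\frac{\mu(\Xcal^\eta)}{\mu(C^\eta)}\le2a+d\log\frac2\eta\le6a.
\end{equation}
When a center $m(C)$ is replaced by $m(C')$, we have $m(C)\notin C'^\eta$. Lemma \ref{lem:grunbaum} then gives $\mu(C'^\eta)\le(1-1/e)\mu(C^\eta)$. By \eqref{eq:range}, the number $T$ of replacements is at most $14a$.

Let $C'\subseteq C$ be nonempty compact convex sets, and let $\nu$ be $\mu$ conditioned on $C^\eta$. By the Brascamp--Lieb inequality \cite{BL}, a density proportional to $e^{-a\|x\|^2/2}$ times a log-concave function has covariance at most $I/a$. This applies to every exponential tilt of $\nu$, so the Hessian of the logarithmic Laplace transform of $\nu$ is at most $I/a$. Together with Jensen's inequality on $C'^\eta$, this gives, for all $y$,
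\begin{equation*}
\nu(C'^\eta)\,e^{\langle y,m(C')-m(C)\rangle}\le\int e^{\langle y,x-m(C)\rangle}\,\nu(\mathrm dx)\le e^{\|y\|^2/(2a)}.
\end{equation*}
Taking $y=a(m(C')-m(C))$, we obtain
\begin{equation*}
\|m(C')-m(C)\|^2\le\frac2a\log\frac{\mu(C^\eta)}{\mu(C'^\eta)}.
\end{equation*}
This bound telescopes along any subsequence of centers, so $V_2(\{m_n\})^2\le12$ by \eqref{eq:range}. By Cauchy--Schwarz, $V_1(\{m_n\})\le\sqrt{12T}\le13\sqrt a$.

The offsets $s_n-m_n$ have norm at most $\eta$. By Lemma \ref{lem:steiner}, they travel at most $d\eta$ while the center is fixed. Their total length is therefore at most
\begin{equation*}
(T+1)d\eta+2T\eta\le3d\eta(14a+1)=\frac{3(14a+1)}{8d^2}\le5,
\end{equation*}
where we used $a\le d^2\log2$. Thus $\Lambda_2(S)\le\sqrt{12}+5\le9$, and $\Lambda_1(S)\le13\sqrt a+5\le20\sqrt a$.
\end{proof}

We now prove the theorem.

\begin{proof}
Choose $J$ and $\delta$ so that $\beta(d,J)(1+3\delta)\le1+\kappa$. By Theorem \ref{thm:upper}(a), it suffices for the upper bounds to estimate $\Lambda_q(S)$. For (a), we use Lemma \ref{lem:steiner}. For (b), we use Lemma \ref{lem:euclid} and H\"older's inequality in the form $V_q\le V_1^{2/q-1}V_2^{2-2/q}$. For (c), let $s_k$ minimize $h$ on $C_k$. For $m>k$ we have $s_m\in C_k$, so $\frac K2\|s_m-s_k\|^2\le h(s_m)-h(s_k)$, and this telescopes along any subsequence.

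For the lower bounds, let $\Xcal=[-w,w]^d$ and let $S$ be any rule. For $i=1,\dots,d$, obtain $C_{i+1}$ from $C_i$ by fixing the $i$-th coordinate at a value in $\{-w,w\}$ farthest from the $i$-th coordinate of $S(C_1,\dots,C_i)$. These sets are products for every division of the coordinates. The rule makes $d$ moves, each of size at least $w$ in both norms, so $\Lambda_q^\times(\Xcal)\ge wd^{1/q}$. We have $\Delta=2w$ in the maximum norm and $\Delta=2w\sqrt d$ in the Euclidean norm. Theorem \ref{thm:lower}(a) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plain}}
We use two standard properties of the prox-mapping.

\begin{lemma}[{\cite[Proposition B.4]{Mert}}]\label{lem:prox}
Let $x,z\in\Xcal$ and $x_i^+=P_x(y_i)$ for $i=1,2$. Then $\|x_1^+-x_2^+\|\le\|y_1-y_2\|_*/K$, and
\begin{equation*}
D(z,x_2^+)\le D(z,x)+\langle y_2,x_1^+-z\rangle+\frac1{2K}\|y_1-y_2\|_*^2.
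\end{equation*}
\end{lemma}

\begin{proof}[Proof of the proposition]
(a) Let $U_n:=\rhat_n-g(Y_n)$. The partial sums of $\sum_n\gamma_nU_n$ and of $\sum_n\gamma_n\langle U_n,Y_n\rangle$ are martingales bounded in $L^2$, and $\sum_n\gamma_n^2(\|\ghat_n\|_*^2+\|\rhat_n\|_*^2)$ has finite mean. So all three series converge almost surely, and we fix such an outcome. By Lemma \ref{lem:prox}, $\|Y_n-X_n\|\le\gamma_n\|\ghat_n\|_*/K\to0$. By the same lemma and the boundedness of $\Xcal$, there are non-negative numbers $\tau_m\to0$ such that, \emph{simultaneously for all} $z\in\Xcal$ and $n\ge m$,
\begin{equation}\label{eq:tail}
D(z,X_{n+1})\le D(z,X_m)-\sum_{k=m}^n\gamma_k\langle g(Y_k),Y_k-z\rangle+\tau_m.
\end{equation}
With $z=p$, we get $\sum_k\gamma_k\langle g(Y_k),Y_k-p\rangle<\infty$. Since $\sum_k\gamma_k=\infty$, some cluster point $x^*$ of $\{Y_n\}_n$ satisfies $\langle g(x^*),x^*-p\rangle=0$. By strict coherence $x^*\in\Xcal^*$, and $x^*$ is also a cluster point of $\{X_n\}_n$.

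Let $r>0$ satisfy $2L_hr^2\le\e_0$. By Condition 3 and \eqref{eq:D}, $\langle g(y),y-x^*\rangle\ge0$ whenever $\|y-x^*\|\le2r$. Choose $m$ such that $D(x^*,X_m)+\tau_m\le Kr^2/2$ and $\|Y_n-X_n\|\le r$ for all $n\ge m$. Then $\|X_m-x^*\|\le r$. If $\|X_k-x^*\|\le r$ for $m\le k\le n$, then the sum in \eqref{eq:tail} is non-negative for $z=x^*$, and so $\|X_{n+1}-x^*\|\le r$. By induction, this holds for all $n\ge m$. As $r$ can be arbitrarily small, $X_n\to x^*$.

(b) Let $\Xcal_1=[-1,1]$, let $\Xcal_2$ be a point, and take $h(x)=x^2/2$ and $f\equiv0$, which is strictly coherent. Let the replies be independent uniform signs. Let $I_n$ indicate that $-\rhat_n$ points towards the endpoint farther from $X_n$, with ties broken in a fixed way. The $I_n$ are independent fair bits, and $|X_{n+1}-X_n|\ge I_n\min\{\gamma_n,1\}$. Since $\sum_n\min\{\gamma_n,1\}=\infty$, the sum of these lower bounds diverges almost surely.
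\end{proof}

\end{document}
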